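\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sign}{\operatorname{sign}}

\title{Convergence or power-law escape of the subgradient method with small $1/k$ steps on lower bounded semialgebraic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for the iterates of the nonconvex subgradient method assume that the iterates, the sublevel sets, or the continuous-time trajectories are bounded. These assumptions can all fail in matrix completion, tensor decomposition, and the training of ReLU networks. We determine what the method does without them. Let the objective be locally Lipschitz, semialgebraic, and bounded below. Let the step sizes be nonsummable and at most $\bar\alpha/(k+1)$, where $\bar\alpha$ is small depending on the objective and on a bound for the initial point. We prove that the objective values converge, and that either the iterates $x_k$ converge to a critical point or $x_k/t_k^\gamma$ converges to a nonzero vector. Here $t_k$ is the sum of the first $k$ step sizes, and $\gamma$ belongs to a finite set of rational numbers in $(0,1/2)$ determined by the objective. The same alternative holds with high probability under unbiased noise of polynomially bounded variance. It also holds for every subgradient trajectory, which extends the gradient conjecture at infinity to these nonsmooth objectives. For step sizes $\alpha/(k+1)$ with arbitrary $\alpha>0$, we deduce convergence to a critical point from every initialization in robust PCA, in robust phase retrieval, and in robust matrix sensing with almost every sensing operator, whatever the number of measurements.
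\end{abstract}

\section{Introduction}\label{sec:intro}
A common way to fit a model to observations $b_1,\dots,b_N$ is to write the fitted values as functions $F_i(x)$ of a parameter $x\in\R^n$, and to run a first-order method on a loss such as
\begin{equation}\label{eq:l1}
f(x):=\frac1N\sum_{i=1}^N|F_i(x)-b_i|.
\end{equation}
The loss controls the fitted values, but it need not control the parameter. When the set of possible fitted values is not closed, decreasing the loss may even force the parameter to infinity. This happens in several standard problems.

\begin{example}[Robust matrix sensing and completion]\label{ex:sensing}
Let $x=(X,Y)\in\R^{n_1\times r}\times\R^{n_2\times r}$ and $F_i(X,Y)=\langle A_i,XY^\top\rangle$. If each $A_i$ selects one entry, then \eqref{eq:l1} is robust matrix completion, and if all entries are selected, it is robust PCA. Three entries of a $2\times2$ matrix already lead to the objective
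\[
\tfrac13\bigl(|X_1Y_2-1|+|X_2Y_1-1|+|X_2Y_2|\bigr),\qquad X,Y\in\R^2,
\]
whose infimum $0$ is not attained. Instances of this type are studied in \cite{RC,JLi}.
\end{example}

\begin{example}[Tensor decomposition]\label{ex:tensor}
Let $F(x)$ list the entries of $\sum_{j=1}^r p_j\otimes q_j\otimes w_j$, where $x$ collects the vectors $p_j,q_j,w_j$. A tensor of rank larger than $r$ can be a limit of tensors of rank $r$ \cite{dSL}. For such data, the infimum of \eqref{eq:l1} is not attained.
\end{example}

\begin{example}[ReLU networks]\label{ex:relu}
Let $F(x)$ list the outputs, on a finite sample, of a ReLU network of any depth with weights and biases $x$. Both \eqref{eq:l1} and the squared loss are locally Lipschitz and semialgebraic in $x$, and a best fit need not exist \cite{LMQ}.
\end{example}

We consider the subgradient method $x_{k+1}\in x_k-\alpha_k\partial f(x_k)$, where $\partial f$ is the Clarke subdifferential \cite{Clarke}. Its realizations are called \emph{subgradient sequences}, and the solutions of $x'\in-\partial f(x)$ are called \emph{subgradient trajectories}. Cai, Lai, and Li \cite{CLL} proved that, if all subgradient trajectories of a locally Lipschitz semialgebraic function are bounded, then subgradient sequences with small step sizes of order $1/k$ converge to critical points. They checked this hypothesis for robust PCA and robust phase retrieval, and for robust matrix sensing under a restricted isometry lower bound. The hypothesis fails whenever the infimum is not attained, so it cannot hold throughout Examples \ref{ex:sensing}--\ref{ex:relu}. This leaves the following question.

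\begin{center}
What does the subgradient method do on a lower bounded semialgebraic function\\ when \emph{no} boundedness of its iterates or trajectories is assumed?
\end{center}

Most existing guarantees are confined to a compact set. Bounded sequences have critical limit points \cite{DDKL,BP}, and they converge for step sizes of order $1/k$ \cite{LS,CS}. For smooth \L ojasiewicz functions, stochastic gradient descent with suitable step sizes converges on the event that it stays bounded \cite{DK}. Boundedness itself has been derived from coercivity \cite{JLai,BLMP} and from boundedness of trajectories \cite{Josz,CLL}. In the absence of such conditions, there are guarantees of approximate stationarity \cite{DD,JLL}, which do not describe the asymptotics of the iterates.

More is known for smooth flows. Kurdyka, Mostowski, and Parusi\'nski \cite{KMP} proved Thom's gradient conjecture: a convergent gradient trajectory of an analytic function approaches its limit from a definite direction. Choi and Hung \cite{CH} determined the rate of approach. The result closest to ours is the analogue at infinity due to Grandjean \cite{Gr}, according to which unbounded gradient trajectories of $C^2$ semialgebraic functions converge in direction. This can fail for convex functions that are not semialgebraic \cite{DHL}. For nonsmooth objectives, the directional results we know of concern homogeneous or nearly homogeneous classifiers with exponential-type losses. In particular, \cite{JT} proves directional convergence of the flow, and \cite{SS} studies the limit directions of the stochastic iterates. Those losses are not semialgebraic, and we do not treat them.

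This paper makes two contributions. The first is an answer to the question above for step sizes of order at most $1/k$ (Theorem \ref{thm:main} and Corollary \ref{cor:det}). If the step sizes are small, then a subgradient sequence either converges to a critical point or satisfies
\[
x_k=t_k^\gamma\,(u+o(1)),\qquad f(x_k)=c+\frac{\gamma^2\|u\|^2+o(1)}{1-2\gamma}\,t_k^{2\gamma-1},\qquad t_k:=\alpha_0+\dots+\alpha_{k-1},
\]
where $u\ne0$, $c\in\R$, and $\gamma$ is one of finitely many rational numbers in $(0,1/2)$. In particular, the iterates cannot alternate between a bounded set and infinity, and their direction cannot keep rotating. The theorem allows stochastic subgradients and backpropagation, so it applies to all three examples. To our knowledge, the conclusion is new for nonsmooth functions even in continuous time (Theorem \ref{thm:flow}), and new for the discrete method even when $f$ is a polynomial.

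The second contribution uses the limit $u$ to prove convergence. In factorized models, $u$ must solve an overdetermined system of equations. This allows us to remove the smallness of the step sizes from the guarantee of \cite{CLL} on convergence to critical points, for all three of its objectives. It also allows us to replace the isometry bound by a condition that holds for almost every sensing operator, with any number of measurements (Theorem \ref{thm:recovery}).

\subsection{Notations}
We write $\N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, $B(x,R)$ for a closed ball, and $d(x,S)$ for the distance to a set, with $d(x,\emptyset)=\infty$. For a set-valued map $D$, the set $D(S)$ is the union of $D(x)$ over $x\in S$. The relation $a\sim b$ means $a/b\to1$. The map $\sign$ is the subdifferential of the absolute value. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities, and a map is semialgebraic if its graph is. We use the Tarski--Seidenberg theorem and other basic facts from \cite{BCR,vdDM}.

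\section{From lower bounded objectives to convergence or escape}\label{sec:main}
In order to include backpropagation, we work with conservative fields \cite{BP}.

\begin{assumption}\label{ass}
The function $f:\R^n\to\R$ is locally Lipschitz, semialgebraic, and bounded below. The map $D:\R^n\rightrightarrows\R^n$ is locally bounded, has a closed semialgebraic graph, and has nonempty convex values. For every absolutely continuous curve $x$ and almost every $t$, one has $(f\circ x)'(t)=\langle v,x'(t)\rangle$ for all $v\in D(x(t))$.
\end{assumption}

For any such $f$, the choice $D=\partial f$ is admissible \cite{DDKL}. In Example \ref{ex:relu}, the output of backpropagation is a selection of an admissible $D$ \cite{BP}. We study the iteration
\begin{equation}\label{eq:iter}
x_{k+1}=x_k-\alpha_k(v_k+\xi_k),\qquad v_k\in D(x_k).
\end{equation}
The step sizes are deterministic, need not be monotone, and satisfy
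\begin{equation}\label{eq:steps}
0<\alpha_k\le\frac{\alpha}{k+1},\qquad t_k:=\sum_{i<k}\alpha_i\to\infty.
\end{equation}
The vectors $x_k$ and $v_k$ are adapted to a filtration $(\mathcal F_k)$, and for some $\sigma\ge0$,
\begin{equation}\label{eq:noise}
\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le(2+\|x_k\|)^\sigma.
\end{equation}
Locally bounded semialgebraic maps grow at most polynomially, so \eqref{eq:noise} holds for uniform minibatch sampling in Examples \ref{ex:sensing}--\ref{ex:relu}.

\begin{definition}
The sequence $(x_k)$ \emph{escapes with exponent} $\gamma\in(0,1/2)$ if there exist $u\in\R^n\setminus\{0\}$ and $c\in\R$ such that
\begin{equation}\label{eq:escape}
\frac{x_k}{t_k^\gamma}\to u\qquad\text{and}\qquad f(x_k)-c\sim\frac{\gamma^2\|u\|^2}{1-2\gamma}\,t_k^{2\gamma-1}.
\end{equation}
\end{definition}

Our main result has two parts. The first classifies all sequences that grow more slowly than a certain power of $k$. The second shows that small step sizes enforce this growth condition.

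\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\sigma\ge0$. There exist $\beta>0$ and a finite set $\Gamma\subset\Q\cap(0,1/2)$, the latter depending only on $f$ and $D$, such that sequences satisfying \eqref{eq:iter}--\eqref{eq:noise} have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\alpha>0$ be arbitrary. Almost surely on the event $\{\|x_k\|=o(k^\beta)\}$, either $(x_k)$ converges to a point $x^*$ with $0\in D(x^*)$, or it escapes with an exponent $\gamma\in\Gamma$. In the second case,
\begin{equation}\label{eq:crit}
\liminf_{k\to\infty}\;t_k^{1-\gamma}\,d\bigl(0,\conv D(B(x_k,t_k^{-j}))\bigr)<\infty\qquad\text{for every }j\in\N.
\end{equation}
\item For every bounded $X_0\subset\R^n$ and $\delta\in(0,1)$, there exists $\bar\alpha>0$ with the following property. If $x_0\in X_0$ and $\alpha\le\bar\alpha$, then with probability at least $1-\delta$,
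\[
\|x_k\|=O(\sqrt{\log k})\qquad\text{and}\qquad\sup_kf(x_k)\le f(x_0)+\delta.
\]
\end{enumerate}
\end{theorem}

Since $\|x_k\|t_k^{\gamma-1}\to0$ along an escaping sequence, \eqref{eq:crit} says that a subsequence is nearly critical even after the subgradients are multiplied by $\|x_k\|$. Taking $D=\partial f$, $\xi_k=0$, and a one-point probability space gives the deterministic statement.

\begin{corollary}\label{cor:det}
Let $f$ be locally Lipschitz, semialgebraic, and bounded below. There is a finite set $\Gamma\subset\Q\cap(0,1/2)$ such that the following holds. For every bounded $X_0$ there exists $\bar\alpha>0$ such that every subgradient sequence with $x_0\in X_0$ and step sizes \eqref{eq:steps} with $\alpha\le\bar\alpha$ either converges to a critical point or escapes with an exponent in $\Gamma$.
\end{corollary}

The continuous-time statement requires no smallness condition.

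\begin{theorem}\label{thm:flow}
Let Assumption \ref{ass} hold, and let $x:[0,\infty)\to\R^n$ be a locally absolutely continuous solution of $x'\in-D(x)$. Then either $x(t)$ converges to a point $x^*$ with $0\in D(x^*)$, or \eqref{eq:escape} holds for some $\gamma\in\Gamma$, $u\ne0$, and $c\in\R$, with $(x(t),t)$ in place of $(x_k,t_k)$.
\end{theorem}

Escape is not exceptional. A locally Lipschitz semialgebraic function has finitely many critical values \cite[Corollary 9]{BDLS}. If its infimum is not attained, the points whose value is below all critical values therefore form a nonempty open set. By Theorem \ref{thm:main}, subgradient sequences from any such point escape when $\alpha$ is small. Moreover, every rational exponent in $(0,1/2)$ occurs: for $f(x)=(1+x^2)^{-\ell/2}$ with rational $\ell>0$, sequences with $x_0>0$ increase to infinity, and \eqref{eq:escape} forces $\gamma=1/(\ell+2)$.

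Some bound on $\alpha$ is needed in Corollary \ref{cor:det}, as $f(x)=x^4$ shows. The next proposition, proved in Appendix \ref{app}, shows that $1/k$ cannot be replaced by a slower power of $k$ that is the same for all objectives.

\begin{proposition}\label{prop:sharp}
For every $p\in(0,1)$, there is a positive locally Lipschitz semialgebraic function on $\R^2$ with the following property. For every $\alpha>0$ and every initial point, some subgradient sequence with step sizes $\alpha(k+1)^{-p}$ neither converges to a critical point nor escapes with any exponent.
\end{proposition}

\section{Ruling out escape in robust signal recovery}\label{sec:recovery}
Theorem \ref{thm:main} does not say which alternative occurs. For structured objectives, this can often be decided by examining the vector $u$. In this section, $f$ is given by \eqref{eq:l1}, where $F_1,\dots,F_N$ are homogeneous polynomials of degree $L\ge2$. By the chain rule \cite[Theorem 2.3.10]{Clarke},
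\begin{equation}\label{eq:subdiff}
\partial f(x)=\Bigl\{\frac1N\sum_{i=1}^N\lambda_i\nabla F_i(x):\lambda_i\in\sign(F_i(x)-b_i)\Bigr\}.
\end{equation}
We consider the minibatch method
\begin{equation}\label{eq:batch}
x_{k+1}=x_k-\frac{\alpha_k}{|S_k|}\sum_{i\in S_k}\lambda_{k,i}\nabla F_i(x_k),\qquad\lambda_{k,i}\in\sign(F_i(x_k)-b_i),
\end{equation}
with step sizes \eqref{eq:steps}. The multipliers $\lambda_{k,i}$ are $\mathcal F_k$-measurable, and $S_k$ is a uniformly distributed subset of $\{1,\dots,N\}$ of a fixed positive size, independent of $\mathcal F_k$. This is an instance of \eqref{eq:iter}--\eqref{eq:noise} with $D=\partial f$. When $|S_k|=N$, the statements below apply to every subgradient sequence.

\begin{proposition}\label{prop:direction}
If a sequence \eqref{eq:batch} satisfies \eqref{eq:escape} and \eqref{eq:crit}, then $F(u)=0$ and the vectors $\nabla F_1(u),\dots,\nabla F_N(u)$ are linearly dependent. If $L=2$, then $\|x_k\|=O(\sqrt{\log k})$ for every $\alpha>0$ and every initial point.
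\end{proposition}

Thus the alternative in Theorem \ref{thm:main}(i) holds almost surely for every instance of Example \ref{ex:sensing}, including matrix completion, with no restriction on $\alpha$. To exclude escape, we allow factorizations of any depth:
\begin{equation}\label{eq:deep}
x=(W_1,\dots,W_L),\qquad F_i(x)=\langle A_i,W_L\cdots W_1\rangle.
\end{equation}
Call $(A_1,\dots,A_N)$ \emph{regular} if $\nabla F_1(x),\dots,\nabla F_N(x)$ are linearly independent whenever $F(x)=0$ and $W_L\cdots W_1\ne0$. The condition of \cite{CLL}, namely $\sum_i\langle A_i,M\rangle^2\ge c_0\|M\|^2$ for some $c_0>0$ and all $M$ of rank at most $r$, says that no such $x$ exists. It therefore implies regularity. Unlike that condition, regularity does not require any minimum number of measurements.

\begin{theorem}\label{thm:recovery}
For all $N\ge1$, $L\ge2$, and sizes of the factors, Lebesgue almost every $(A_1,\dots,A_N)$ is regular. Moreover, the following holds for all observations $b$.
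\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\alpha>0$ and every initial point, the sequence \eqref{eq:batch} converges almost surely to a critical point of $f$ in each of these cases: robust PCA; robust phase retrieval, where $F_i(x)=\langle a_i,x\rangle^2$; and robust matrix sensing with $L=2$ and regular sensing matrices.
\item Let $L\ge2$ and let the sensing matrices be regular. For every bounded $X_0$ and $\delta\in(0,1)$, there exists $\bar\alpha>0$ such that, if $x_0\in X_0$ and $\alpha\le\bar\alpha$, then \eqref{eq:batch} converges to a critical point with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

We make no claim that the limit is a minimizer.

\section{Proofs of main results}
Assumption \ref{ass} is in force throughout. We first replace the iterates by a path that follows the gradient of $f$ along strata, up to errors that decay exponentially in $t_k$. We then adapt the argument of \cite{KMP,Gr} to such paths. The quantities that matter along an escaping path are polynomial in time, so they are unaffected by these errors.

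\subsection{Following the strata}
We use the projection formula in the following form.

\begin{lemma}[{\cite{BDLS} and \cite[Theorem 4]{BP}}]\label{lem:proj}
There is a finite partition of $\R^n$ into semialgebraic $C^2$ submanifolds, called strata, such that the closure of each stratum is a union of strata and $f$ is $C^2$ on each stratum. If $x$ lies in the stratum $M$, then the orthogonal projection of every $v\in D(x)$ onto $T_xM$ equals the Riemannian gradient of $f|_M$ at $x$.
\end{lemma}

We denote this Riemannian gradient by $g(x)$. The map $g:\R^n\to\R^n$ is semialgebraic and is continuous on each stratum. Fix $p\ge1$ such that, for all $R\ge2$,
\begin{equation}\label{eq:p}
D(B(0,2R))\subset B(0,R^p)\qquad\text{and}\qquad(2+R)^\sigma\le R^{2p}.
\end{equation}
On $B(0,2R)$ we then have $\|g\|\le R^p$, and $f$ is $R^p$-Lipschitz.

Let $\Sigma_j$ be the union of the strata of dimension at most $j$, so that $\Sigma_{-1}=\emptyset$ and $\Sigma_n=\R^n$. The set $\Sigma_j$ is closed, and it coincides with a single stratum near each point of $\Sigma_j\setminus\Sigma_{j-1}$. Let $\pi_j$ be the nearest point projection onto $\Sigma_j$.

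\begin{lemma}\label{lem:tube}
There exists $q\ge1$ such that the following holds for all small $\eta>0$ and all $0\le j\le n$. If $\|y\|\le1/\eta$, $d(y,\Sigma_{j-1})\ge\eta$, and $d(y,\Sigma_j)\le\eta^q$, then near $y$ the map $\pi_j$ is single-valued and $C^1$ with values in $\Sigma_j\setminus\Sigma_{j-1}$, and
\[
\|\pi_j'(y)v-g(\pi_j(y))\|\le\eta\qquad\text{for all }v\in D(B(y,\eta^q)).
\]
\end{lemma}
\begin{proof}
Fix $\eta$ and $j$. We claim that the statement holds with some $\eta'\in(0,1]$ in place of $\eta^q$. Otherwise, we let $\eta'\to0$ and extract from the counterexamples a subsequence converging to some $\bar y\in\Sigma_j\setminus\Sigma_{j-1}$. Near $\bar y$, the map $\pi_j$ is the projection onto a $C^2$ manifold. It is therefore $C^1$, and $\pi_j'(\bar y)$ is the orthogonal projector onto the tangent space. Since $D$ is locally bounded and has a closed graph, a further subsequence yields $\bar v\in D(\bar y)$ with $\|\pi_j'(\bar y)\bar v-g(\bar y)\|\ge\eta$. This contradicts Lemma \ref{lem:proj}.

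The supremum of the admissible $\eta'$ is a positive semialgebraic function of $\eta$. Hence it exceeds $\eta^q$ for some $q$ and all small $\eta$.
\end{proof}

A \emph{stratified path} is a map $z:[T_0,T_1)\to\R^n$, with $T_1\le\infty$, whose domain is a locally finite union of intervals $[t',t'')$ on each of which $z$ is Lipschitz and stays in one stratum. Its \emph{defect} is the measure
\[
\mu(J):=\int_J\|z'(t)+g(z(t))\|\,dt+\sum_{t\in J,\ t>T_0}\|z(t)-z(t-)\|.
\]
On each piece, $(f\circ z)'=\langle g(z),z'\rangle$ almost everywhere.

The idea of projecting iterates onto strata, and of switching between strata by means of nested neighborhoods, is due to Lai and Song \cite{LS} and was developed by Chzhen and Schechtman \cite{CS}. We need a version whose constants depend polynomially on the size of the region visited.

\begin{proposition}\label{prop:shadow}
There exist $Q\ge1$ and $\epsilon_*\in(0,1/2]$ such that the following holds for $0<\epsilon\le\epsilon_*$. Let $0<T_1-T_0\le1/\epsilon$, and let $y:[T_0,T_1]\to B(0,1/\epsilon)$ be Lipschitz with $y'\in-D(B(y,\epsilon^Q))$ almost everywhere. Then there is a stratified path $z$ on $[T_0,T_1)$, with finitely many pieces, such that $\|z-y\|\le\epsilon$ everywhere and
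\[
\|z(T_0)-y(T_0)\|+\mu([T_0,T_1))+\|z(T_1-)-y(T_1)\|\le\epsilon.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:p}, the speed of $y$ is at most $\epsilon^{-p}$. Set
\[
\eta_0:=\epsilon^3,\qquad\eta_{j+1}:=\eta_j^{q+p+1},\qquad\tau_j:=\epsilon^p\eta_j^q/2,
\]
and define $Q$ by $\epsilon^Q=\eta_n^q$. We construct finite families $\mathcal I_j$ of closed intervals with disjoint interiors on which $d(y,\Sigma_{j-1})\ge\eta_j$, starting from $\mathcal I_0:=\{[T_0,T_1]\}$.

Cut the members of $\mathcal I_j$ into a total of $N_j\le|\mathcal I_j|+1/(\epsilon\tau_j)$ intervals of length at most $\tau_j$. If $d(y,\Sigma_j)>\eta_{j+1}$ throughout one of these intervals, put it in $\mathcal I_{j+1}$. Otherwise, select the subinterval $J$ between the first and last times at which $d(y,\Sigma_j)\le\eta_{j+1}$, and put the closures of the at most two remaining parts in $\mathcal I_{j+1}$. Then $|\mathcal I_{j+1}|\le2N_j$, and induction gives $N_j\le3^{j+1}/(\epsilon\tau_j)$. Since $\Sigma_n=\R^n$, the family $\mathcal I_{n+1}$ is empty. The selected intervals of positive length thus cover $[T_0,T_1]$.

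On an interval $J$ selected at stage $j$, we have $d(y,\Sigma_j)\le\eta_{j+1}+\epsilon^{-p}\tau_j\le\eta_j^q$, and we set $z:=\pi_j\circ y$. By Lemma \ref{lem:tube} and the connectedness of $J$, this curve is Lipschitz, stays in one stratum, and satisfies $\|z'+g(z)\|\le\eta_j\le\epsilon^3$ almost everywhere. It is within $\eta_j^q$ of $y$ on $J$, and within $\eta_{j+1}$ of $y$ at both endpoints of $J$. As $y$ is continuous, the quantity to be bounded is at most
\[
\epsilon^2+\sum_{j=0}^n2N_j\eta_{j+1}\le\epsilon^2+\sum_{j=0}^n4\cdot3^{j+1}(\eta_j/\epsilon)^{p+1}=O(\epsilon^2).
\]
This is at most $\epsilon$ if $\epsilon_*$ is small.
\end{proof}

\subsection{Gradient inequalities at infinity}
The exponents of Lemma \ref{lem:exponents} and the control function $H+\rho^{-\omega}$ used below come from \cite{KMP}; their use at infinity follows \cite{Gr}. We give proofs that do not require $g$ to be continuous. They rest on the following facts.
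\begin{enumerate}[label=(S\arabic*)]
\item A semialgebraic function $h$ of one variable is $C^1$ and monotone near $+\infty$. Unless it vanishes there, $h(\tau)\sim h_0\tau^\kappa$ and $\tau h'(\tau)/h(\tau)\to\kappa$ for some $h_0\ne0$ and $\kappa\in\Q$. In particular, $\tau h'(\tau)\to0$ if $h$ is bounded.
\item Let $\phi>0$ and $\psi\ge0$ be semialgebraic functions on a set $S$. If $\inf_S\phi=0$, then $\phi\to0$ along some semialgebraic curve in $S$. If $\psi\to0$ along every curve of this kind, then there is $\eta>0$ such that $\psi\le\phi^\eta$ wherever $\phi$ is small enough.
\item If instead $\phi=o(\psi)$ along every curve of this kind, then there is $\theta\in[1/2,1)$ such that $\phi^\theta\le\psi$ wherever $\phi$ is small enough.
\end{enumerate}
Fact (S1) follows from Puiseux expansions, and the first part of (S2) is semialgebraic choice. Applying that part to the sets $\{\psi\ge\varepsilon\}$ shows that $\sup\{\psi:\phi\le1/\tau\}\to0$ as $\tau\to\infty$, and (S1) then gives the second part. Fact (S3) is (S2) applied to $\phi/(\phi+\psi)$.

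Given $c\in\R$, put $\rho:=\|x\|$ and $s:=f(x)-c$. For $x\ne0$, let $g^\perp$ be the component of $g(x)$ orthogonal to $x$, and put
\[
g_1:=\langle g(x),x\rangle,\qquad g_2:=\rho\|g^\perp\|,\qquad\text{so that}\qquad\rho^2\|g\|^2=g_1^2+g_2^2.
\]
A semialgebraic curve eventually stays in one stratum. If it is unbounded, it can be written as $x=\rho\,e(\rho)$ with $\|e\|=1$. Then $e'\perp e$, and $\rho e'\to0$ by (S1). Along such a curve we therefore have
\begin{equation}\label{eq:curve}
\rho\,\frac{ds}{d\rho}=g_1+o(1)\,g_2.
\end{equation}

\begin{lemma}\label{lem:exponents}
There is a finite set $\Lambda$ of positive rational numbers with the following property. Let $c\in\R$, and suppose that $\rho\to\infty$, $0\ne s\to0$, and $\rho\|g\|=O(|s|)$ along a semialgebraic curve. Then $\rho^\ell s$ has a finite nonzero limit along the curve for some $\ell\in\Lambda$.
\end{lemma}
\begin{proof}
Along such a curve, (S1) gives $s\sim h_0\rho^{-\ell}$ with $h_0\ne0$ and rational $\ell>0$, and \eqref{eq:curve} gives $g_1/s\to-\ell$. Let $\Lambda$ be the set of all exponents obtained in this way, over all $c$. By (S2), a real number $\ell$ belongs to $\Lambda$ if and only if there exist $c$ and $K$ such that $1/\rho+|s|+|g_1/s+\ell|$ has infimum zero on $\{\rho\ge1,\ s\ne0,\ \rho\|g\|\le K|s|\}$. Thus $\Lambda$ is a semialgebraic subset of $\R$ contained in $\Q$, and so it is finite.
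\end{proof}

We define $\Gamma:=\{1/(\ell+2):\ell\in\Lambda\}$. The next lemma is a \L ojasiewicz inequality on an unbounded region.

\begin{lemma}\label{lem:low}
For every $c\in\R$, there exist an integer $\ell_0\ge1$ and $\theta\in[1/2,1)$ such that $|s|^\theta\le\|g\|$ whenever $|s|\le(2+\rho)^{-\ell_0}$.
\end{lemma}
\begin{proof}
Let $\ell_1\ge1$ be an integer larger than all elements of $\Lambda$. Consider a semialgebraic curve in $S:=\{0<|s|\le(2+\rho)^{-\ell_1}\}$ along which $s\to0$. We claim that $|s|=o((2+\rho)\|g\|)$. If the curve is unbounded, this follows from (S1) and Lemma \ref{lem:exponents}, because $\rho^\ell s\to0$ for all $\ell\in\Lambda$. If it is bounded, then it has finite length, and $\|g\|$ is eventually monotone. If $\|g\|$ has a positive limit, the claim is clear. Otherwise $\|g\|$ is eventually nonincreasing, so $|s|$ is at most $\|g\|$ times the remaining length of the curve. This proves the claim.

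By (S3), there is $\theta'\in[1/2,1)$ such that $|s|^{\theta'}\le(2+\rho)\|g\|$ at the points of $S$ where $|s|$ is small. Let $\theta:=(1+\theta')/2$. If $\ell_0\ge\ell_1$ is large enough, then $0<|s|\le(2+\rho)^{-\ell_0}$ implies both that $|s|$ is small and that $2+\rho\le|s|^{\theta'-\theta}$.
\end{proof}

For $\ell>0$, define
\[
H:=\rho^\ell s,\qquad H_1:=\rho^\ell g_1+\ell H,\qquad H_2:=\rho^\ell g_2.
\]
Along an unbounded semialgebraic curve, \eqref{eq:curve} becomes
\begin{equation}\label{eq:curveH}
\rho\,\frac{dH}{d\rho}=H_1+o(1)\,H_2.
\end{equation}

\begin{lemma}\label{lem:band}
Let $c\in\R$, $\ell\in\Lambda$, and $K>1$. There exist $\omega\in\Q\cap(0,1)$, $\kappa>0$, and $\rho_0\ge1$ such that, on $S:=\{\rho\ge\rho_0,\ 1/K\le H\le K\}$,
\begin{align}
|H_1|&\le\rho^{-2\omega}(1+H_2),\label{eq:radial}\\
G:=H_2^2+(H_1-\ell H)(H_1-\omega\rho^{-\omega})&\ge\kappa\,(H_2^2+\rho^{-\omega}).\label{eq:G}
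\end{align}
Moreover, for every $h\in\R$ there is $\theta\in[1/2,1)$ such that
\begin{equation}\label{eq:KLH}
|H-h|^\theta\le H_2+\rho^{-\omega/2}
\end{equation}
at the points of $S$ where $|H-h|$ is small enough.
\end{lemma}
\begin{proof}
Along an unbounded semialgebraic curve on which $H$ is bounded, the left side of \eqref{eq:curveH} tends to zero. Hence $|H_1|/(1+H_2)\to0$, and \eqref{eq:radial} follows from (S2) with $\phi=1/\rho$. Expanding the product in $G$ gives
\[
G\ge H_2^2+\frac{\omega\ell}{K}\rho^{-\omega}-(\ell K+1)\rho^{-2\omega}(1+H_2),
\]
which implies \eqref{eq:G} if $\rho_0$ is large.

Inequality \eqref{eq:KLH} is immediate where $|H-h|<\rho^{-\omega}$. Consider a semialgebraic curve in $S\cap\{|H-h|\ge\rho^{-\omega}\}$ along which $H\to h$. It is unbounded, and $|H-h|$ is of order $\rho^{-a}$ for some $a>0$. By (S1), \eqref{eq:curveH}, and \eqref{eq:radial},
\[
(a+o(1))\,|H-h|\le\rho^{-2\omega}+o(1)H_2\le|H-h|^2+o(1)H_2.
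\]
Thus $|H-h|=o(H_2)$, and (S3) completes the proof.
\end{proof}

\subsection{Asymptotics of stratified paths}
Call a function of $t$ \emph{negligible} if it is $O(t^{-j})$ as $t\to\infty$ for every $j$. We will apply the following form of \L ojasiewicz's length argument twice.

\begin{lemma}\label{lem:length}
Let $w,\nu\ge0$ and $0<\chi\le1$ be measurable functions such that $E(t):=\int_t^\infty w^2\chi$ is finite. If $E^\theta\le C(w+\nu)$ on $[T,T')$ for some $\theta\in(0,1)$, then
\[
\int_T^{T'}w\chi\le\frac{2C}{1-\theta}E(T)^{1-\theta}+\int_T^\infty\nu.
\]
\end{lemma}
\begin{proof}
We have $w=0$ almost everywhere on $\{E=0\}$. Where $E>0$, either $w\le\nu$ or $w\chi\le2CE^{-\theta}w^2\chi=-2CE^{-\theta}E'$. It remains to integrate.
\end{proof}

\begin{proposition}\label{prop:path}
Let $z$ be a stratified path on $[T_0,\infty)$ such that $\|z(t)\|=O(\sqrt t)$ and $\mu([t,\infty))$ is negligible. Then either $z(t)$ converges, or there exist $\gamma\in\Gamma$, $u\ne0$, and $c\in\R$ such that
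\[
\frac{z(t)}{t^\gamma}\to u\qquad\text{and}\qquad f(z(t))-c\sim\int_t^\infty\|g(z)\|^2\sim\frac{\gamma^2\|u\|^2}{1-2\gamma}\,t^{2\gamma-1}.
\]
\end{proposition}
\begin{proof}
All functions of $x$ are evaluated at $z(t)$. The letter $\nu$ denotes a nonnegative nonincreasing negligible function, which may change from line to line. Let $\Phi(x,\zeta)$ be a $C^1$ function on $\R^n\times\R$ with polynomially bounded gradient. Near $z(t)$, the function $\Phi(\cdot,f(\cdot))$ has a Lipschitz constant that is at most polynomial in $t$, and $\int_{[T,\infty)}t^j\,d\mu$ is negligible for every $j$. Adding the contributions of the pieces and the jumps gives
\begin{equation}\label{eq:chain}
\Bigl|\bigl[\Phi(z,f(z))\bigr]_T^{T'}+\int_T^{T'}\bigl(\langle\nabla_x\Phi,g\rangle+\partial_\zeta\Phi\,\|g\|^2\bigr)dt\Bigr|\le\nu(T)
\end{equation}
for all large $T\le T'$. If $\|z(t)\|\to\infty$, it suffices that $\Phi$ have these properties where $\|x\|>1$. We write $\dot\Phi\simeq\varphi$ when the increment of $\Phi$ over $[T,T']$ differs from $\int_T^{T'}\varphi$ by at most $\nu(T)$.

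In particular, $\dot z\simeq-g$ and $\dot f\simeq-\|g\|^2$. Since $f$ is bounded below, $E(t):=\int_t^\infty\|g\|^2$ is finite and $f(z(t))$ has a limit $c$. With $s=f-c$, we have $|s-E|\le\nu$. Let $\ell_0$ and $\theta$ be given by Lemma \ref{lem:low}.

\medskip
\emph{Step 1: either $z$ converges or $s$ is not too small.} Suppose that $E(T)\le\frac12(3+\rho(T))^{-\ell_0}$ for arbitrarily large $T$. Take such a $T$, and let $T':=\inf\{t\ge T:\|z(t)-z(T)\|>1\}$. Since $\rho(T)=O(\sqrt T)$, for large $T$ we have on $[T,T')$
\[
|s|\le E(T)+\nu(T)\le(3+\rho(T))^{-\ell_0}\le(2+\rho)^{-\ell_0}.
\]
Lemma \ref{lem:low} gives $E^\theta\le\|g\|+\nu^\theta$ on this interval. By Lemma \ref{lem:length}, we have $\int_T^{T'}\|g\|+\mu([T,\infty))<1$ if $T$ is large. This forces $T'=\infty$. Hence $z$ has finite total variation and converges.

From now on we assume the opposite, so that $E>\frac12(3+\rho)^{-\ell_0}$ at all large times. Since $E\to0$ and $\rho=O(\sqrt t)$, we obtain
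\begin{equation}\label{eq:notsmall}
\rho\to\infty,\qquad s\sim E,\qquad\liminf_{t\to\infty}\rho^{\ell_0}s>0.
\end{equation}
For $\ell>0$, formula \eqref{eq:chain} now gives
\begin{equation}\label{eq:Hdot}
\dot H\simeq-\rho^{\ell-2}\bigl(g_1^2+g_2^2+\ell sg_1\bigr)=-\rho^{-\ell-2}\bigl(H_2^2+(H_1-\ell H)H_1\bigr).
\end{equation}
With $\chi:=\rho^{-\ell-2}$ and $G$ as in \eqref{eq:G}, it also gives
\begin{equation}\label{eq:three}
\frac d{dt}\bigl(H+\rho^{-\omega}\bigr)\simeq-G\chi,\qquad\frac d{dt}\frac z\rho\simeq-\frac{g^\perp}\rho,\qquad\frac d{dt}\rho^{\ell+2}\simeq(\ell+2)(\ell H-H_1).
\end{equation}
Note that $\|g^\perp\|/\rho=H_2\chi$.

\medskip
\emph{Step 2: for each $\ell\in\Lambda$, the function $H=\rho^\ell s$ has a limit in $[0,\infty]$.} Otherwise, choose $0<h_1<h_2$ strictly between its lower and upper limits. The jumps of $H$ tend to zero. Hence there are arbitrarily late intervals $[T,T']$ on which $h_1/2\le H\le2h_2$, with $H(T)\le h_1$ and $H(T')\ge h_2$. Lemma \ref{lem:band} provides $\omega$ such that $G\ge0$ on these intervals. By \eqref{eq:three}, $h_2-h_1\le\rho(T)^{-\omega}+\nu(T)$, which is false for large $T$.

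\medskip
\emph{Step 3: one of these limits is finite and positive.} Suppose not. We claim that $\rho\|g\|/s\to\infty$. Otherwise, for some $K$, the function
\[
\frac1\rho+s+\sum_{\ell\in\Lambda}\min\Bigl\{\rho^\ell s,\frac1{\rho^\ell s}\Bigr\}
\]
has infimum zero on $\{\rho\ge1,\ s>0,\ \rho\|g\|\le Ks\}$. By (S2), it tends to zero along a semialgebraic curve in this set, contrary to Lemma \ref{lem:exponents}. This proves the claim. Now take $\ell=\ell_0+1$ in \eqref{eq:Hdot}. At large times,
\[
g_1^2+g_2^2+\ell sg_1\ge\rho\|g\|\,(\rho\|g\|-\ell s)\ge0.
\]
Thus $\rho^{\ell_0+1}s$ is bounded, which contradicts \eqref{eq:notsmall}.

\medskip
\emph{Step 4: the direction converges.} Fix $\ell\in\Lambda$ such that $H\to h\in(0,\infty)$. Apply Lemma \ref{lem:band} with $K$ such that $1/K<h<K$, and let $\theta$ now denote the exponent in \eqref{eq:KLH}. At large times, $G>0$. By \eqref{eq:three}, the integral $\widetilde E(t):=\int_t^\infty G\chi$ is finite and differs from $H-h+\rho^{-\omega}$ by a negligible function. Using \eqref{eq:KLH} and then \eqref{eq:G}, we find a constant $C$ such that
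\[
\widetilde E^\theta\le H_2+2\rho^{-\omega/2}+\nu^\theta\le C\bigl(\sqrt G+\nu^\theta\bigr)
\]
at large times. Lemma \ref{lem:length} shows that $\sqrt G\,\chi$ is integrable at infinity. Therefore, by \eqref{eq:G},
\begin{equation}\label{eq:sphere}
\int^\infty H_2\chi\,dt<\infty.
\end{equation}
The second relation in \eqref{eq:three} now shows that $z/\rho$ converges.

\medskip
\emph{Step 5: the growth rate.} Let $\bar\rho(T):=\sup_{t\le T}\rho(t)$. By \eqref{eq:radial} and \eqref{eq:sphere}, with integrals starting at a fixed large time,
\[
\int^T|H_1|\le\int^T\rho^{-2\omega}+\int^T\rho^{\ell+2-2\omega}H_2\chi=o(T)+O\bigl(\bar\rho(T)^{\ell+2-2\omega}\bigr).
\]
The third relation in \eqref{eq:three} gives
\[
\rho(T)^{\ell+2}=\ell(\ell+2)hT+o(T)+O\bigl(\bar\rho(T)^{\ell+2-2\omega}\bigr).
\]
Taking suprema yields $\bar\rho(T)^{\ell+2}=O(T)$, so the last term is $o(T)$. With $\gamma:=1/(\ell+2)$, we conclude that $z(t)/t^\gamma$ converges to a vector $u$ satisfying $\|u\|^{\ell+2}=\ell(\ell+2)h$. Finally,
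\[
E\sim s\sim h\rho^{-\ell}\sim\frac{\|u\|^2}{\ell(\ell+2)}\,t^{-\ell\gamma}=\frac{\gamma^2\|u\|^2}{1-2\gamma}\,t^{2\gamma-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $k_m:=2^m-1$, and call $\{k:k_m\le k<k_{m+1}\}$ the $m$-th \emph{block}. On this block $\alpha_k\le\alpha2^{-m}$, so the step sizes sum to at most $\alpha$ and their squares sum to at most $\alpha^22^{-m}$. With $p$ and $Q$ as in \eqref{eq:p} and Proposition \ref{prop:shadow}, set
\[
P:=2p+2Q(p+1),\qquad\beta:=\frac1{2P},\qquad R_m:=R\,2^{\beta m},\qquad\epsilon_m:=R_m^{-p-1},
\]
where $R\ge1/\epsilon_*$ is a parameter. Define
\[
\Delta_m:=\alpha2^{-m}R_m^p+\max_{k_m<k\le k_{m+1}}\Bigl\|\sum_{i=k_m}^{k-1}\alpha_i\xi_i\mathbf 1_{\{\|x_i\|\le R_m\}}\Bigr\|.
\]
By Doob's inequality, \eqref{eq:noise}, and \eqref{eq:p}, we have $\mathbb E\Delta_m^2\le10\alpha^22^{-m}R_m^{2p}$. Hence
\begin{equation}\label{eq:prob}
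\mathbb P(\Delta_m>\epsilon_m^Q)\le10\alpha^2R^P2^{-m/2}.
\end{equation}
Call the $m$-th block \emph{good} if $\Delta_m\le\epsilon_m^Q$ and $\alpha\le1/\epsilon_m$.

Suppose that the $m$-th block is good, that $k_m<k\le k_{m+1}$, and that $\|x_i\|\le R_m$ for $k_m\le i<k$. Define $y$ on $[t_{k_m},t_k]$ by $y(t_{k_m})=x_{k_m}$ and $y'=-v_i$ on $(t_i,t_{i+1})$. Then $\|y-x_i\|\le\Delta_m$ on $[t_i,t_{i+1}]$, and $\|y(t_k)-x_k\|\le\Delta_m$. Proposition \ref{prop:shadow} applies with $\epsilon=\epsilon_m$. It gives a stratified path $z$ in $B(0,2R_m)$ with $\|z(t_i)-x_i\|\le2\epsilon_m$ for $k_m\le i<k$. Its defect, together with the initial jump from $x_{k_m}$ and the final jump to $x_k$, is at most $2\epsilon_m$. Since $\epsilon_mR_m^p=1/R_m$, we obtain
\begin{equation}\label{eq:block}
f(x_k)\le f(x_{k_m})-\int_{t_{k_m}}^{t_k}\|g(z)\|^2+\frac2{R_m},\qquad\|x_k-x_{k_m}\|\le\int_{t_{k_m}}^{t_k}\|g(z)\|+\frac2{R_m}.
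\end{equation}

\medskip
\emph{Proof of} (ii). Let $C_0:=\sup_{X_0}f-\inf f+1$. Choose $R$ so large that $\sum_m2/R_m\le\delta$ and
\[
\sup_{x\in X_0}\|x\|+1+\sqrt{C_0(m+1)}\le R_m\qquad\text{for all }m\in\N.
\]
By \eqref{eq:prob}, there is $\bar\alpha\le1$ such that, for $\alpha\le\bar\alpha$, all blocks are good with probability at least $1-\delta$. On this event, we show by induction that every iterate in the $m$-th block has norm at most $R_m$. Let $k$ belong to the $m$-th block, and assume the claim for all earlier indices. Summing the first inequality in \eqref{eq:block} over the blocks up to index $k$ gives
\[
f(x_k)+\int_0^{t_k}\|g(z)\|^2\le f(x_0)+\delta.
\]
Since $t_k\le m+1$, the second inequality and Cauchy--Schwarz give
\[
\|x_k\|\le\|x_0\|+1+\sqrt{C_0(m+1)}\le R_m.
\]
This completes the induction. As $m\le\log_2(k+1)$, the last two displays prove (ii).

\medskip
\emph{Proof of} (i). Take $R=1/\epsilon_*$. By \eqref{eq:prob} and the Borel--Cantelli lemma, almost surely all but finitely many blocks are good. If also $\|x_k\|=o(k^\beta)$, then $\|x_k\|\le R_m$ throughout the $m$-th block for all large $m$. Concatenating the paths of these blocks gives a stratified path $z$ on a half-line. By \eqref{eq:block}, $\|g(z)\|^2$ is integrable, and the total defect is finite. Thus $\|z(t)\|=O(\sqrt t)$.

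On the $m$-th block we have $t\le\alpha(m+1)$, whereas $\epsilon_m$ decays geometrically in $m$. Hence $\mu([t,\infty))$ is negligible. So are the following, as functions of $t_k$:
\begin{equation}\label{eq:negl}
\alpha_k,\qquad\|z(t_k)-x_k\|,\qquad|f(z(t_k))-f(x_k)|,\qquad\sup_{k'>k}\Bigl\|\sum_{i=k}^{k'-1}\alpha_i\xi_i\Bigr\|.
\end{equation}
By Proposition \ref{prop:path}, the sequence $(x_k)$ converges or escapes with an exponent $\gamma\in\Gamma$.

Suppose that $x_k\to x^*$ and $0\notin D(x^*)$. Since $D(x^*)$ is compact and convex and $D$ is upper semicontinuous, there is a vector $w$ with $\langle w,v_k\rangle\ge1$ for all large $k$. The series $\sum\alpha_k\xi_k$ converges and $\sum\alpha_k=\infty$, so $\langle w,x_k\rangle\to-\infty$. This contradiction shows that $0\in D(x^*)$.

It remains to prove \eqref{eq:crit} when the sequence escapes. For large $T$, divide $[T,2T]$ into $\lceil T^{j+2}\rceil$ intervals of equal length $\tau$. Since $\int_T^{2T}\|g(z)\|^2=O(T^{2\gamma-1})$, one of these intervals $J$ satisfies $\int_J\|g(z)\|=O(\tau T^{\gamma-1})$. Let $t_k$ and $t_{k'}$ be the first and last of the times $t_i$ in $J$. By \eqref{eq:negl}, we have $t_{k'}-t_k\ge\tau/2$ and $\|x_i-x_k\|=O(\tau T^{\gamma-1})$ for $k\le i\le k'$. In particular, these iterates lie in $B(x_k,t_k^{-j})$. The vector
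\[
\frac1{t_{k'}-t_k}\sum_{i=k}^{k'-1}\alpha_iv_i=\frac1{t_{k'}-t_k}\Bigl(x_k-x_{k'}-\sum_{i=k}^{k'-1}\alpha_i\xi_i\Bigr)
\]
therefore belongs to $\conv D(B(x_k,t_k^{-j}))$ and has norm $O(T^{\gamma-1})$. \qed

\subsection{Proof of Theorem \ref{thm:flow}}
By Assumption \ref{ass}, $(f\circ x)'=-\|x'\|^2$ almost everywhere, so $\|x(t)-x(0)\|^2\le t\,(f(x(0))-\inf f)$. For each large integer $m$, apply Proposition \ref{prop:shadow} to $y=x$ on $[m,m+1]$ with $\epsilon=2^{-m}$. The concatenated path satisfies the hypotheses of Proposition \ref{prop:path}, and its distance to $x$ is negligible. This gives the alternative. If $x(t)\to x^*$, the separation argument used above shows that $0\in D(x^*)$. \qed

\subsection{Proof of Proposition \ref{prop:direction}}
Since $f(x_k)$ converges, $F(x_k)$ is bounded. Homogeneity gives $F(u)=\lim t_k^{-\gamma L}F(x_k)=0$. Let $J$ denote the Jacobian of $F$, and suppose that $J(u)^\top$ is injective. Since $t_k^{-\gamma(L-1)}J(x_k)\to J(u)$, we have $\|J(x_k)^\top\lambda\|\ge\|\lambda\|$ for all $\lambda$ and all large $k$.

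Apply \eqref{eq:crit} with $j=L+2$. For infinitely many $k$, formula \eqref{eq:subdiff} yields a finite convex combination
\[
\sum_l\vartheta_lJ(y_l)^\top\lambda^l=O(t_k^{\gamma-1}),\qquad y_l\in B(x_k,t_k^{-j}),\quad\lambda^l\in\tfrac1N\sign(F(y_l)-b),
\]
where $\sign$ acts entrywise. On this ball, $F$, $J$, and $f$ vary by $O(t_k^{-2})$. Thus $\bar\lambda:=\sum_l\vartheta_l\lambda^l$ satisfies $\|\bar\lambda\|\le\|J(x_k)^\top\bar\lambda\|=O(t_k^{\gamma-1})$. Averaging the identities $f(y_l)=\langle\lambda^l,F(y_l)-b\rangle$ gives
\[
f(x_k)=\langle\bar\lambda,F(x_k)-b\rangle+O(t_k^{-2})=O(t_k^{\gamma-1}).
\]
On the other hand, $c\ge0$, so \eqref{eq:escape} bounds $f(x_k)$ below by a positive multiple of $t_k^{2\gamma-1}$. This contradicts $\gamma>0$ and proves the first assertion.

Now let $L=2$. Euler's identity gives $\lambda_{k,i}\langle\nabla F_i(x_k),x_k\rangle=2\lambda_{k,i}F_i(x_k)\ge-2|b_i|$, and $\|\nabla F_i(x)\|\le C\|x\|$ for some constant $C$. Hence
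\[
\|x_{k+1}\|^2\le(1+C^2\alpha_k^2)\|x_k\|^2+4\alpha_k\max_i|b_i|.
\]
Since $\sum\alpha_k^2<\infty$, we obtain $\|x_k\|^2=O(1+t_k)=O(\log k)$. \qed

\subsection{Proof of Theorem \ref{thm:recovery}}
On the open set where $W_L\cdots W_1\ne0$, the map $(x,A_1,\dots,A_N)\mapsto F(x)$ is a submersion, because its derivative in $(A_1,\dots,A_N)$ is surjective. By the parametric transversality theorem \cite[Chapter 2, \S3]{GP}, zero is a regular value of $F$ on this set for almost every $(A_1,\dots,A_N)$. This is the regularity condition.

By Theorem \ref{thm:main} and Proposition \ref{prop:direction}, assertions (i) and (ii) follow once we show that \eqref{eq:escape} and \eqref{eq:crit} cannot both hold. Suppose that they do.

In phase retrieval, $x_k-x_0$ belongs to the span of $a_1,\dots,a_N$, and hence so does $u$. The equation $F(u)=0$ says that $u$ is orthogonal to this span. Thus $u=0$, a contradiction.

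Robust PCA is matrix sensing with an injective, hence regular, operator. It therefore remains to treat \eqref{eq:deep}. We use the well-known conservation of imbalance \cite{ACH,DuHL}. Write a step of \eqref{eq:batch} as $W_l\mapsto W_l-\alpha_kV_l$. Here $(V_1,\dots,V_L)$ is the gradient of $\langle\bar A,W_L\cdots W_1\rangle$ for a linear combination $\bar A$ of the sensing matrices, so $W_{l+1}^\top V_{l+1}=V_lW_l^\top$. The step thus changes $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ by
\[
\alpha_k^2\bigl(V_{l+1}^\top V_{l+1}-V_lV_l^\top\bigr).
\]
These changes are summable, since \eqref{eq:escape} bounds each $\|V_l\|$ by a power of $\log k$. Dividing by $t_k^{2\gamma}$ and writing $u=(U_1,\dots,U_L)$, we obtain $U_{l+1}^\top U_{l+1}=U_lU_l^\top$ for all $l<L$. The matrices $U_l$ then have the same norm, which is nonzero, and
\[
(U_L\cdots U_1)^\top(U_L\cdots U_1)=(U_1^\top U_1)^L\ne0.
\]
By Proposition \ref{prop:direction}, $F(u)=0$ and the gradients $\nabla F_i(u)$ are linearly dependent. This contradicts regularity. \qed

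\appendix
\section{Omitted proofs}\label{app}
\subsection{Proof of Proposition \ref{prop:sharp}}
Choose an integer $q\ge2$ with $q/3>p/(1-p)$, and define on $\R^2$
\[
f(x,y):=\phi(x)+\psi(x)|y|,\qquad\phi(x):=\sqrt{1+x^2}-x,\qquad\psi(x):=1+\max\{x,0\}^q.
\]
This function is positive. It has no critical point, since such a point would satisfy $y=0$ and $\phi'(x)=0$. Consider the subgradient sequence $(x_k,y_k)$ that selects $1\in\sign(0)$ whenever $y_k=0$. Then $|y_{k+1}-y_k|=\alpha_k\psi(x_k)$ for all $k$.

Suppose that it escapes with exponent $\gamma$. The values of $f$ converge to some $c\ge0$, so $y_k$ is bounded and $x_k$ is bounded below. Hence $x_k\sim u_1t_k^\gamma$ with $u_1>0$, and $\psi(x_k)|y_k|\to c$. It follows that
\[
x_k\bigl(\phi'(x_k)+\psi'(x_k)|y_k|\bigr)\to qc.
\]
If $c>0$, then $x_k$ is eventually decreasing, which is impossible. Thus $c=0$. Since $f(x_k,y_k)\ge\phi(x_k)\sim1/(2x_k)$, relation \eqref{eq:escape} gives $2\gamma-1\ge-\gamma$, that is, $\gamma\ge1/3$. Finally, $\alpha_k$ is of order $t_k^{-p/(1-p)}$, so $|y_{k+1}-y_k|$ is of order $t_k^{q\gamma-p/(1-p)}\to\infty$. This contradicts the boundedness of $y_k$. \qed

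\end{document}
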